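# The Least Height Bound of Frequent Ordered Tree Patterns: Sharp Thresholds with and without Variable-Chains

Claude

*Autonomous unpublished manuscript*

**Abstract:** A height-constrained ordered tag tree pattern is *$q$-bounded* if none of its variables admits a tree of height more than $q$. For trees of height at most $h$, a frequent $h$-bounded pattern always exists. We determine how far this bound can be lowered in polynomial time, given that some $q$-bounded pattern with $q<h$ is frequent. If variable-chains are allowed, we find a maximally frequent $\min\{q^2,h-1\}$-bounded pattern in polynomial time, and we prove that finding a frequent $Q$-bounded pattern is NP-hard whenever $q\le Q<\min\{q^2,h-1\}$. If variable-chains are forbidden and the wildcard misses some label, as in the mining model of Suzuki et al., the problem is NP-hard whenever $q\le Q<h$. For $q\ge2$, both hardness results hold even if a $q$-bounded pattern matches all the trees and any fixed positive frequency is accepted. The algorithm rests on a structure theorem: all $q$-bounded patterns that match a given tree are instances of a single $q^2$-bounded pattern, which may have variable-chains.

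**Keywords:** ordered tree pattern, height-constrained variable, variable-chain, frequent pattern, Helly-type theorem

## 1. Introduction

Tree structured patterns describe what a collection of trees has in common, and their variables stand for the parts in which the trees differ. Suzuki et al. [12] introduced *height-constrained ordered tag tree patterns* to limit these parts. An $(i,j)$-variable of such a pattern admits only trees of trunk length at least $i$ and height at most $j$. We call a pattern *$q$-bounded* if $j\le q$ for all of its variables. The smaller $q$ is, the more local the permitted differences are.

The mining algorithm of Ref. [12] takes $q$ to be the height $h$ of the data. At this value a single $(1,h)$-variable matches every tree, so a frequent pattern trivially exists. Below $h$ there may be none. In this paper we ask: *what is the least height bound under which the data have a frequent pattern, and how closely can it be attained?*

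For example, let $A$ be a path with five edges. Let $C$ and $B$ be obtained from $A$ by attaching a side path with two and four edges, respectively, at the vertex of depth one. The trees $A$ and $C$ have a common 2-bounded pattern, in which one variable absorbs the side path. So do $C$ and $B$, where two variables stretch the side path. However, the least bound for $A$ and $B$ is 4. We show that this squaring is the worst that can happen, for any number of trees, and that it marks the exact boundary of tractability.

The answer depends on whether *variable-chains*, i.e., unbranched sequences of variables, are allowed. Ref. [12] excludes them from mining. Table 1 summarizes Theorems 1 and 3.

**Table 1** Finding a frequent $Q$-bounded pattern for trees of height at most $h$, given that a frequent $q$-bounded pattern of the same class exists ($1\le q\le Q<h$, with the label assumptions of Section 2).

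| pattern class | polynomial time | NP-hard |
|---|---|---|
| variable-chains allowed | $Q\ge\min\{q^2,h-1\}$ | $Q<\min\{q^2,h-1\}$ |
| variable-chain free | never, unless P = NP | every $Q$ |

The positive result comes from Theorem 2, which constructs from a tree $T$ one $q^2$-bounded pattern that generalizes every $q$-bounded pattern matching $T$. It also yields a Helly-type result (Theorem 4). With variable-chains allowed, if every two trees of a set have a common $q$-bounded pattern, then the whole set has a common $q^2$-bounded pattern. The value $q^2$ remains optimal when "two" is replaced by any larger constant.

We now turn to earlier work. Matching and learning algorithms for height-constrained variables were given in Refs. [1], [7], [11], and recently a matching algorithm for unordered trees in Ref. [8]. The algorithm of Ref. [11] finds a variable-chain free common pattern with minimal language, but does not minimize its height bound. The hardness result of Ref. [12] concerns patterns with many vertices. Komoto et al. [6] bound the height of the data and study the listing of maximal and closed frequent subtrees. In those two problems some frequent pattern is always easy to find. To our knowledge, the least height bound has not been studied.

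Our problem resembles the center problem for curves under the Fréchet distance [3], which is related to a distance on ordered merge trees [2]. Taking an input object as the center is the standard way to lose only a factor of two in metric clustering [4]. Here the triangle inequality controls only pairs of trees, and Theorem 2 is needed to obtain one pattern for all of them. Our reduction uses padding to let a pattern slide, an idea familiar from Miklau and Suciu [9].

Section 2 defines the patterns and the problem. Section 3 proves the hardness results, and Section 4 gives the algorithm and its correctness. Section 5 proves the Helly-type theorem, and Section 6 closes with open problems.

## 2. Tree Patterns with Variables of Bounded Height

We recall the model of Ref. [12]. A *tree* is rooted and ordered, has at least one edge, and has edge labels from a set $\Lambda$. Every vertex counts as an ancestor and a descendant of itself. We write lca for lowest common ancestor.

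**Definition 1 (Pattern)** A *pattern* is a rooted ordered tree with at least one link. Its links are called *items*, and each item is an *edge* or a *variable*. An edge carries a tag from a finite set $Tag$, a keyword $/w/$ from a finite set $KW$, or the wildcard "?". These match, respectively, the tag itself, the labels containing $w$, and the labels in a set $\Lambda_{\{?\}}$. A variable carries integers $1\le i\le j$ and is called an *$(i,j)$-variable*.

As in Ref. [12], we assume that $\emptyset\ne\Lambda_{\{?\}}\subsetneq\Lambda$, that tags and keywords match only labels in $\Lambda_{\{?\}}$, and that no keyword matches a tag. We also assume that label tests take polynomial time. We fix labels $a\in\Lambda_{\{?\}}$ and $b\in\Lambda\setminus\Lambda_{\{?\}}$.

**Definition 2 (Instance)** The *trunk length* of a path in a pattern counts 1 for an edge and $i$ for an $(i,j)$-variable. The *height* of a pattern is the largest weight of a root-to-leaf path, counting 1 for an edge and $j$ for an $(i,j)$-variable.

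A *binding* replaces an $(i,j)$-variable with a pattern or tree $s$ of height at most $j$. The upper end of the variable is identified with the root of $s$, and the lower end with a leaf of $s$ whose path from the root has trunk length at least $i$. The children of the root of $s$ take the place of the variable in the sibling order.

An *instance* of a pattern $t$ is obtained by binding variables and specializing edges. To *specialize* is to replace "?" with a tag or a keyword, or $/w/$ with a keyword $/w'/$ where $w$ is a proper substring of $w'$. The pattern $t$ *matches* a tree $T$ if $T$ results from binding all variables to trees and giving every edge a label that it matches.

If an instance of $t$ matches $T$, then so does $t$.

**Definition 3 (Bounded pattern)** A pattern is *$q$-bounded* if $j\le q$ for each of its $(i,j)$-variables. It is *variable-chain free* if no variable has exactly one item directly below it with that item also a variable. We denote by $\mathcal P_q$ the set of $q$-bounded patterns and by $\mathcal F_q$ the set of its variable-chain free members.

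The set $\mathcal F_q$ is the class $\mathcal{OTTP}^{h(1,q)}$ of Ref. [12]. Every instance of a $q$-bounded pattern is $q$-bounded.

**Definition 4 (Frequent pattern)** Let $\mathcal D$ be a nonempty finite set of trees, and let $0<\sigma\le1$. A pattern is *$\sigma$-frequent* if it matches at least $\sigma|\mathcal D|$ trees of $\mathcal D$. It is *maximally $\sigma$-frequent* if, in addition, each of its $\sigma$-frequent instances is isomorphic to it.

For integers $1\le q\le Q<h$, we consider the following promise problem.

**Frequent Pattern of Bounded Variable Height, FPB$(q,Q,h)$**
**Instance:** A nonempty finite set $\mathcal D$ of trees of height at most $h$ and a rational number $\sigma$ with $0<\sigma\le1$.
**Question:** Answer yes if some pattern in $\mathcal P_q$ is $\sigma$-frequent, and no if no pattern in $\mathcal P_Q$ is $\sigma$-frequent.

The problem **CF-FPB$(q,Q,h)$** is defined in the same way with $\mathcal F_q$ and $\mathcal F_Q$. Tags and keywords do not affect either answer, since they can be replaced with the wildcard.

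When $t$ matches $T$, we regard the vertices of $t$ as vertices of $T$. The edges of $T$ are then divided into *pieces*, one for each item, which meet only at vertices of $t$. The lca of two vertices of $t$ is the same in $t$ and in $T$. If $t$ is $q$-bounded, every piece has height at most $q$.

A *branch* at a vertex consists of the link to one child and everything below that child. A tree or pattern is *planted* if its root has one child. For planted $X_1,\dots,X_n$, we write $X_1\cdots X_n$ for the result of identifying their roots, and $X^k$ for $k$ consecutive copies of $X$. A pattern belongs to $\mathcal P_q$ (resp. $\mathcal F_q$) if and only if all of its branches at the root do.

**Lemma 1** Let $t_1,\dots,t_r$ be planted patterns and $X_1,\dots,X_n$ planted trees. Suppose that $t_1\cdots t_r$ is $Q$-bounded and matches $X_1\cdots X_n$. Then there is a strictly increasing map $\varphi:\{1,\dots,r\}\to\{1,\dots,n\}$ such that $t_i$ matches $X_{\varphi(i)}$ for every $i$, and the image of $\varphi$ contains the position of every branch of height more than $Q$.

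**Proof.** Let $X_{\varphi(i)}$ be the branch containing the lower end of the top item of $t_i$. Deleting the other branches from the piece of this item preserves its trunk length and does not increase its height. Hence $t_i$ matches $X_{\varphi(i)}$. A branch outside the image of $\varphi$ lies within one piece, so its height is at most $Q$. □

## 3. Hardness of Lowering the Height Bound

In this section, edges of trees have the label $a$ unless stated otherwise. Let $P_\ell$ be the path with $\ell$ edges. The *comb* $Z_\ell$ is obtained from $P_\ell$ by giving each of its $\ell-1$ intermediate vertices a new leaf as its left child. The path $P_\ell$ is the *spine* of the comb.

### 3.1 Conflict Triples

**Definition 5 (Conflict triple)** Let $q\le Q<h$, and let $\mathcal C$ be $\mathcal P_Q$ or $\mathcal F_Q$. A *conflict triple for $\mathcal C$* consists of planted trees $A=P_h$, $B$ and $C$ of height $h$ such that

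1. some $\alpha\in\mathcal F_q$ matches $A$ and $C$,
2. some $\beta\in\mathcal F_q$ matches $B$ and $C$, and
3. no pattern in $\mathcal C$ matches both $A$ and $B$.

The patterns $\alpha$ and $\beta$ are necessarily planted. Since $\mathcal F_q\subseteq\mathcal C$, the three trees are distinct.

**Lemma 2** If $q\le Q<\min\{q^2,h-1\}$, there is a conflict triple for $\mathcal P_Q$.

**Proof.** Let $W_\ell$ be $P_h$ with $Z_\ell$ attached as the left branch at the vertex of depth one. Put $C=W_q$ and $B=W_{Q+1}$. Both have height $h$, because $Q+2\le h$.

Let $\alpha$ be a path of $h$ items, of which the second is a $(1,q)$-variable and the others are wildcard edges. It matches $A$. It also matches $C$, with the variable absorbing the comb.

Let $\beta$ be obtained from $W_q$ by turning the edges of the comb into $(1,q)$-variables and all other edges into wildcard edges. The lower end of each variable has zero or two children, so $\beta\in\mathcal F_q$. For $q\le\ell\le q^2$, cut the spine of $Z_\ell$ into $q$ parts of lengths between 1 and $q$. Bind each spine variable to one part together with the leaves attached strictly inside it. Bind the remaining variables to the leaf edges at the cut points. Thus $\beta$ matches $W_\ell$, and in particular it matches $C$ and $B$.

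A pattern that matches $A$ is a path. If it also matches $B$, then one of the two branches at the depth-one vertex of $B$ has no pattern vertex below its root. That branch lies within one piece. Both branches have height at least $Q+1$, so the pattern is not $Q$-bounded. □

**Lemma 3** If $q\le Q<h$, there is a conflict triple for $\mathcal F_Q$.

**Proof.** Let $v_0,\dots,v_h$ be the vertices of $P_h$. Let $C$ be $P_h$ with a new left leaf at $v_i$ for each odd $i<h$. Let $B$ be $Z_h$ with its top edge relabeled $b$.

Obtain $\alpha$ from $P_h$ by turning $(v_i,v_{i+1})$ into a $(1,1)$-variable for each odd $i$. Obtain $\beta$ from $C$ by doing so for each even $i$. In both patterns all other items are wildcard edges. No two variables are consecutive, so $\alpha,\beta\in\mathcal F_1$.

The pattern $\alpha$ matches $A$, and its variables can absorb the new leaves of $C$. The pattern $\beta$ matches $C$. It also matches $B$: its first variable takes the edge labeled $b$, and its other variables absorb the leaves that $C$ lacks.

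Suppose that a variable-chain free pattern $t$ matches $A$ and $B$. Then $t$ is a path. Its first item is a variable, since no edge matches $b$. If a later item were an edge, its upper end would be a non-root vertex of $B$ with exactly one child, and $B$ has no such vertex. Hence all items of $t$ are variables, and so $t$ is a single variable. This variable admits $A$, whose height is $h>Q$. □

The label $b$ matters only for $Q=h-1$. Without it, the only further possibility for $t$ is an edge followed by one variable, and that variable must admit height $h-1$.

### 3.2 Reduction from Graph Coloring

Fix a conflict triple for $\mathcal C$ and an integer $k\ge1$. Let $G$ be a graph without isolated vertices, with vertex set $V$ and arbitrarily oriented edges $e_1,\dots,e_m$. For $v\in V$, let $X_{v,j}$ be $A$ if $v$ is the tail of $e_j$, $B$ if $v$ is its head, and $C$ otherwise. Define

$$T_v=P_1^kP_2^k\cdots P_h^k\;\;C^kX_{v,1}C^kX_{v,2}\cdots C^kX_{v,m}C^k\;\;P_h^k\cdots P_2^kP_1^k .$$

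These trees are distinct, have height $h$, and have the same number $n$ of branches at the root. Let $p_j$ be the position of $X_{v,j}$, which does not depend on $v$. The slowly growing paths at the two ends allow a pattern to slide along the branches. The amount of sliding will serve as the color of $v$.

**Lemma 4** Let $q\ge2$ and $U\subseteq V$.

1. If the induced subgraph $G[U]$ is $k$-colorable, then some pattern in $\mathcal F_q$ matches $T_v$ for all $v\in U$.
2. If some pattern in $\mathcal C$ matches $T_v$ for all $v\in U$, then $G[U]$ is $(Qk+1)$-colorable.

**Proof.** (1) Let $c:U\to\{0,\dots,k-1\}$ be a proper coloring. For $2\le i\le n-k$, we choose a planted pattern $\pi_i\in\mathcal F_q$ that matches the branch of $T_v$ at position $i+c(v)$ for every $v\in U$. All these positions lie in the window $\{i,\dots,i+k-1\}$.

*Case 1*: The window contains some $p_j$. Its other positions carry $C$. The branch $A$ has to be matched only if the tail of $e_j$ lies in $U$ and has color $p_j-i$. The same holds for $B$ and the head of $e_j$. Since $c$ is proper, these do not both happen, so $\alpha$ or $\beta$ serves as $\pi_i$.

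*Case 2*: The window contains no $p_j$. Then its branches all lie in $\{A,C\}$, or all lie in $\{P_\ell,P_{\ell+1}\}$ for some $\ell$. In the first situation take $\alpha$. In the second take a path of $\ell-1$ wildcard edges followed by a $(1,2)$-variable.

Let $y$ be a single $(1,1)$-variable. The pattern $y\,\pi_2\cdots\pi_{n-k}\,y$ belongs to $\mathcal F_q$ and matches $T_v$ for every $v\in U$. Indeed, the first $y$ takes the first $1+c(v)$ branches and the last $y$ takes the last $k-c(v)$ branches. Both numbers lie between 1 and $k$, so all these branches are copies of $P_1$.

(2) Let $t_1\cdots t_r$ be the pattern, and let $\varphi_v$ be the map of Lemma 1 for $T_v$. The branches at positions $Qk+1,\dots,n-Qk$ have height more than $Q$, so these positions lie in the image of $\varphi_v$. Let $d_v\in\{0,\dots,Qk\}$ be the number of positions among the first $Qk$ that are outside the image. Then $\varphi_v(p_j-d_v)=p_j$ for all $j$.

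If the ends $u,v\in U$ of an edge $e_j$ had $d_u=d_v$, then the pattern $t_{p_j-d_v}\in\mathcal C$ would match both $A$ and $B$. Hence $v\mapsto d_v$ is a proper coloring. □

We use the following theorem of Petrank [10]. For some $\delta>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every assignment of three colors leaves at least a $\delta$ fraction of the edges monochromatic. The next lemma is a standard consequence, and much stronger gaps for coloring are known [5]. We include its short derivation.

**Lemma 5** For every $\eta>0$ there is $k$ such that the following is NP-hard for graphs $G=(V,E)$ without isolated vertices: distinguish the case that $G$ is $k$-colorable from the case that every independent set has fewer than $\eta|V|/k$ vertices.

**Proof.** Let $H$ be an instance of Petrank's problem. Let $G_1$ have the $6|E(H)|$ vertices $(v,e,c)$, where $e\in E(H)$, $v\in e$ and $c\in\mathbb Z_3$. Join $(v,e,c)$ to $(v,e',c')$ whenever $c\ne c'$. Join $(u,e,c)$ to $(v,e,c)$ whenever $e=\{u,v\}$.

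A proper 3-coloring $\chi$ of $H$ gives the proper 3-coloring $(v,e,c)\mapsto c-\chi(v)$ of $G_1$. Conversely, an independent set of $G_1$ uses at most one value $c$ for each $v$, and these values extend to an assignment of three colors to $H$. The set has at most two vertices for each edge $e$, and at most one if $e$ is monochromatic. In the negative case it therefore contains at most a $(1-\delta/2)/3$ fraction of the vertices.

Let $G$ be the $s$-th lexicographic power of $G_1$, and let $k=3^s$. Under this product the chromatic number is submultiplicative and the independence number is multiplicative. It suffices to choose $s\ge1$ with $(1-\delta/2)^s<\eta$. □

**Theorem 1** Fix integers $1\le q\le Q<h$.

1. If $Q<\min\{q^2,h-1\}$, then FPB$(q,Q,h)$ is NP-hard.
2. CF-FPB$(q,Q,h)$ is NP-hard.
3. Let $q\ge2$ and $0<\varepsilon\le1$. Let $\mathcal C=\mathcal F_Q$, or let $\mathcal C=\mathcal P_Q$ with $Q<\min\{q^2,h-1\}$. For sets of trees of height $h$, it is NP-hard to distinguish the case that some pattern in $\mathcal F_q$ matches all the trees from the case that no pattern in $\mathcal C$ is $\varepsilon$-frequent.

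**Proof.** We first prove (3). Take a conflict triple from Lemma 2 or Lemma 3. Apply Lemma 5 with $\eta=\varepsilon/(Q+1)$, and put $\mathcal D=\{T_v\mid v\in V\}$. If $G$ is $k$-colorable, Lemma 4(1) gives the required pattern. In the negative case, Lemma 4(2) shows that a pattern in $\mathcal C$ matches fewer than $(Qk+1)\eta|V|/k\le\varepsilon|\mathcal D|$ trees.

Statement (3) implies (1), whose hypothesis forces $q\ge2$. It also implies (2) for $q\ge2$.

For (2) with $q=1$, use Lemma 3 and the trees $T'_v=X_{v,1}\cdots X_{v,m}$. All their branches at the root have height more than $Q$, so the map of Lemma 1 is the identity. Hence the vertices whose trees are matched by a pattern in $\mathcal F_Q$ form an independent set. Conversely, the trees of an independent set are matched by a pattern in $\mathcal F_1$ that has $\alpha$ or $\beta$ at each position. With $\sigma=s/|V|$, this is a reduction from the NP-complete problem of deciding whether $G$ has an independent set of size $s$. □

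Lemma 2 and Theorem 3 of Ref. [12] state that the frequent patterns in $\mathcal F_h$ can be listed in polynomial total time when $h$ is the height of the data. This bound cannot be lowered even by one.

**Corollary 1** Fix $1\le q<h$. Unless P = NP, the $\sigma$-frequent patterns in $\mathcal F_q$ cannot be listed in polynomial total time from $\sigma$ and a set of trees of height $h$.

**Proof.** Such an algorithm stops within a fixed polynomial time when there is nothing to list. Running it for that long decides CF-FPB$(q,q,h)$. □

## 4. Finding Frequent Patterns under the Squared Bound

### 4.1 Algorithm

Variable-chains are allowed in this section and the next. A *shape* is an unlabeled rooted ordered tree, possibly a single vertex. For a tree or pattern $t$, let $t^\circ$ be the shape formed by its non-leaf vertices. For a shape $S$, let $S_x$ be the subtree rooted at $x$.

**Definition 6 (Cover)** A set $I$ of vertices of a shape $S$ is *closed* if it contains the root and the lca of any two of its members. Then $S/I$ denotes the shape on $I$ with the inherited ancestor relation and left-to-right order. A closed set $I$ is a *$q$-cover* if every vertex of $S$ has an ancestor in $I$ at distance less than $q$. We write $K\preceq_qS$ if $K\cong S/I$ for some $q$-cover $I$.

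For a shape $K$, let $K[r]$ be the pattern obtained by giving one new child to every childless vertex of $K$ and then making every link a $(1,r)$-variable.

**Definition 7 (Envelope)** Let $J$ be a $q$-cover of $T^\circ$ of minimum size. The *$q$-envelope* of the tree $T$ is $\mathrm{env}_q(T)=(T^\circ/J)[q^2]$.

**Example 1** The shape $P_n^\circ$ is a path with $n$ vertices, and its smallest $q$-cover has $\lceil n/q\rceil$ vertices. So $\mathrm{env}_q(P_n)$ is a path of $\lceil n/q\rceil$ variables, each a $(1,q^2)$-variable.

Let $R_k$ be the shape consisting of a root and its $k\ge0$ children. An *elementary refinement* of a pattern $t$ is an instance not isomorphic to $t$ that is obtained by specializing one edge, or by binding one variable to a pattern with at most two items. Let $h_{\mathcal D}$ be the largest height of a tree in $\mathcal D$, and let $\Delta$ be the largest number of children of a root in $\mathcal D$.

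**Algorithm 1** FIND-FPB
**Input:** $\mathcal D$, $\sigma$, $Tag$, $KW$ and an integer $q$ with $1\le q<h_{\mathcal D}$;
**Output:** A pattern or "none";

1. **if** $q^2<h_{\mathcal D}-1$ **then** $\Pi:=\{\mathrm{env}_q(T)\mid T\in\mathcal D\}$
2. **else** $\Pi:=\{R_k[h_{\mathcal D}-1]\mid 0\le k\le\Delta\}$
3. **if** no member of $\Pi$ is $\sigma$-frequent **then return** "none"
4. Let $t$ be a $\sigma$-frequent member of $\Pi$
5. **while** $t$ has a $\sigma$-frequent elementary refinement $t'$ **do** $t:=t'$
6. **return** $t$

### 4.2 Correctness of the Algorithm

The first lemma translates between patterns and covers.

**Lemma 6**

1. If a $q$-bounded pattern $t$ matches $T$, then $t^\circ\preceq_qT^\circ$.
2. If $t$ is $q'$-bounded and $K\preceq_qt^\circ$, then $t$ is an instance of $K[qq']$. If $T$ is a tree and $K\preceq_qT^\circ$, then $K[q]$ matches $T$.

**Proof.** (1) The non-leaf vertices of $t$ form a closed set in $T^\circ$. Let $x$ be a non-leaf vertex of $T$. An edge from $x$ to a child lies in a piece of height at most $q$. The root of this piece is a non-leaf vertex of $t$, and it is an ancestor of $x$ at distance less than $q$.

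(2) Let $I$ be a $q$-cover of $t^\circ$ with $t^\circ/I\cong K$. Below each vertex of $I$ that has no proper descendant in $I$, choose one leaf of $t$. Adding these leaves to $I$ gives a closed set $M$ of vertices of $t$, and $t/M$ is the underlying shape of $K[qq']$.

Let $u\in I$ have the children $v_1,\dots,v_r$ in $t/M$. Since $M$ is closed, they lie in different branches of $t$ at $u$. Divide the branches at $u$ into $r$ consecutive groups, with $v_i$ in the $i$-th group. Delete the proper descendants of $v_i$ from this group, and call the result $s_i$.

Every non-leaf vertex of $s_i$ has $u$ as its lowest ancestor in $I$, and so lies fewer than $q$ items below $u$. Thus every path from $u$ in $s_i$ has at most $q$ items, and $s_i$ has height at most $qq'$. Binding the variable from $u$ to $v_i$ to $s_i$, for all $u$ and $i$, produces $t$. For a tree, the same argument applies with $q'=1$. □

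The next lemma is the main step. It says that any two covers have a common coarsening.

**Lemma 7** Let $I$ be a $q$-cover and $J$ a $q'$-cover of a shape $S$. Then there is a shape $K$ such that
$$K\preceq_{q'}S/I,\qquad K\preceq_qS/J,\qquad K\preceq_{\max\{q,q'\}}S .$$

**Proof.** Let $Z$ be the set of vertices $x$ such that $S_x$ meets both $I$ and $J$. It contains the root and is closed under taking ancestors. Let $N$ consist of the root, the vertices with at least two children in $Z$, and the leaves of $Z$. Vertices of the first two kinds belong to $I\cap J$, because $I$ and $J$ are closed.

For each non-root $v\in N$, let $\Gamma_v$ be the set of vertices strictly between $v$ and its lowest proper ancestor in $N$. Then $Z$ is the disjoint union of $N$ and the sets $\Gamma_v$. Put
$$n_v=\min\{|I\cap\Gamma_v|,\ |J\cap\Gamma_v|\}.$$
Let $K$ be obtained from $S/N$ by inserting $n_v$ vertices on the link above each non-root $v$. Any set consisting of $N$ and exactly $n_v$ vertices of each $\Gamma_v$ is closed and induces the shape $K$.

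*Proof of $K\preceq_{q'}S/I$.* For $x\in Z$, let $f(x)$ be the lca of all vertices of $I\cap S_x$. This vertex belongs to $I$. The map $f$ fixes every vertex of $N$, except that it may move a leaf of $Z$ to a descendant. If $x\in\Gamma_v$, then $f(x)$ lies on the path from $x$ to $f(v)$. Hence either $f(x)=f(v)$ or $f(x)\in I\cap\Gamma_v$.

The set $f(J\cap\Gamma_v)\cap\Gamma_v$ is a subset of $I\cap\Gamma_v$ with at most $n_v$ elements. Extend it to a subset of $I\cap\Gamma_v$ with exactly $n_v$ elements. Let $Y\subseteq I$ be the union of these subsets and $f(N)$. Moving the leaves of $Z$ to descendants changes neither closedness nor the induced shape. So $Y$ is closed and $(S/I)/Y\cong K$. By construction, $f(J\cap Z)\subseteq Y$.

Let $x\in I$. It has an ancestor $z\in J$ at distance less than $q'$ in $S$. Then $z\in Z$, and $f(z)\in Y$ lies on the path from $z$ to $x$. Distances in $S/I$ are at most those in $S$. Therefore $Y$ is a $q'$-cover of $S/I$.

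Since $K$ is defined symmetrically in $I$ and $J$, we also obtain $K\preceq_qS/J$.

*Proof of $K\preceq_{\max\{q,q'\}}S$.* Let $Y'$ consist of $N$ and, for each $v$, one of the sets $I\cap\Gamma_v$ and $J\cap\Gamma_v$ having size $n_v$. Then $S/Y'\cong K$.

Let $x$ be any vertex of $S$. It has ancestors $y\in I$ and $z\in J$ at distance less than $\max\{q,q'\}$. By symmetry, assume that $z$ is an ancestor of $y$. Then $z\in Z$. It suffices to find a vertex of $Y'$ on the path from $z$ to $y$.

If $z\notin Y'$, then $z\in\Gamma_v$ for some $v$ with $Y'\cap\Gamma_v=I\cap\Gamma_v$. If $y\in S_v$, then $v$ is the required vertex. Otherwise the lca of $y$ and $f(v)$ belongs to $I$, is a descendant of $z$, and is a proper ancestor of $v$. It therefore lies in $I\cap\Gamma_v\subseteq Y'$ and is the required vertex. □

**Theorem 2** Let $T$ be a tree and $q\ge1$. Every $q$-bounded pattern that matches $T$ is an instance of the $q^2$-bounded pattern $\mathrm{env}_q(T)$. The envelope is unique up to isomorphism and can be computed in $O(q|V(T)|)$ time.

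**Proof.** Put $S=T^\circ$. Let $J$ be a minimum $q$-cover and $I$ any $q$-cover of $S$, and take $K$ from Lemma 7. Since $K\preceq_qS$, the shape $K$ has at least $|J|$ vertices. Since also $K\preceq_qS/J$, it follows that $K\cong S/J$. Consequently
$$S/J\preceq_qS/I\quad\text{for every $q$-cover } I .$$
Taking $I$ to be another minimum cover proves uniqueness.

If a $q$-bounded pattern $t$ matches $T$, then $t^\circ\cong S/I$ for some $q$-cover $I$ by Lemma 6(1). By Lemma 6(2), $t$ is an instance of $(S/J)[q^2]$.

It remains to compute $J$. A set containing the root is closed if and only if each vertex outside it has at most one child whose subtree meets it. For a non-root vertex $x$ and $1\le d\le q$, let $g(x,d)$ be the least number of cover vertices needed in $S_x$ when the lowest proper ancestor of $x$ in the cover is at distance $d$. With $y$ ranging over the children of $x$, the value $g(x,d)$ is the smaller of the following:

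- $1+\sum_yg(y,1)$, which puts $x$ in the cover;
- $\sum_yg(y,d+1)$, which omits $x$ and is allowed only if $d<q$ and at most one term is nonzero.

The root takes the first option. Evaluating the table bottom-up and tracing back the choices takes $O(q|V(T)|)$ time. □

The bound $h-1$ is handled separately.

**Lemma 8** Let $h\ge2$, let $t$ be $(h-1)$-bounded, and let the root of $t^\circ$ have $k$ children. Every tree $T$ of height at most $h$ that is matched by $t$ is matched by $R_k[h-1]$.

**Proof.** By Lemma 6(1), $t^\circ\cong T^\circ/I$ for an $(h-1)$-cover $I$. Exactly $k$ children of the root of $T^\circ$ have subtrees that meet $I$. Let $I'$ consist of the root and these children. Their subtrees have height at most $h-2$. Every other vertex has the root as its only ancestor in $I$, and so has depth at most $h-2$. Thus $I'$ is an $(h-1)$-cover, and Lemma 6(2) applies. □

**Theorem 3** Algorithm FIND-FPB runs in polynomial time. It returns a pattern whenever some $q$-bounded pattern is $\sigma$-frequent. Every pattern it returns is $\min\{q^2,h_{\mathcal D}-1\}$-bounded and maximally $\sigma$-frequent. In particular, FPB$(q,Q,h)$ is solvable in polynomial time if $Q\ge\min\{q^2,h-1\}$.

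**Proof.** *Existence.* Suppose that a $q$-bounded pattern $t_0$ is $\sigma$-frequent, and let $T\in\mathcal D$ be a tree that it matches. If line 1 applies, $\mathrm{env}_q(T)$ matches every tree matched by $t_0$, by Theorem 2. If line 2 applies, then $t_0$ is $(h_{\mathcal D}-1)$-bounded, and Lemma 8 gives a member of $\Pi$ that matches every tree of $\mathcal D$ matched by $t_0$. So a pattern is returned. The stated bound holds for the members of $\Pi$ and is preserved by refinement.

*Maximality.* We show that every instance $t''$ of $t$ that is not isomorphic to $t$ is an instance of an elementary refinement of $t$. If $t''$ is $\sigma$-frequent, then so is that refinement, and the loop does not stop at $t$.

If an edge is specialized in forming $t''$, perform this step first. Otherwise some $(i,j)$-variable is bound to a pattern $s$ other than a single $(i,j)$-variable. We first bind it as follows.

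- If $s$ has one item, use $s$.
- If the root of $s$ has several children, then the first or last branch of $s$ does not contain the lower end of the variable. Use an $(i,j)$-variable with a sibling $(1,j)$-variable on that side.
- Otherwise, use the top item of $s$ followed by one variable. The bounds of this variable are the trunk length and the height of the rest of $s$.

In each case $s$ is an instance of the pattern used, as required.

*Running time.* Matching is polynomial by dynamic programming, as in Refs. [1], [11]. We give a version that covers variable-chains. For vertices $u$ of $t$ and $x$ of $T$, we decide bottom-up whether the subpattern at $u$ matches the subtree at $x$. A leaf matches only a leaf. Otherwise the branches at $x$ must split into consecutive nonempty groups, one for each item from $u$ to a child $v$.

- For an edge, the group is one branch, its top label is matched, and $v$ matches at the corresponding child of $x$.
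- For an $(i,j)$-variable, $v$ matches at some vertex $y$ of the group at distance at least $i$ from $x$, and the group has height at most $j$ after the proper descendants of $y$ are deleted.

The existence of such a split is decided by a table over the prefixes of the two child sequences.

All bounds on variables are less than $h_{\mathcal D}$, so a pattern has polynomially many elementary refinements. A frequent pattern has no more items than the largest tree has edges. Each iteration either adds an item or makes one item more specific, by shrinking its interval, turning it into an edge or specializing it. Between two additions, each item changes $O(h_{\mathcal D}+|KW|)$ times. Hence there are polynomially many iterations.

Finally, to solve FPB$(q,Q,h)$, answer yes exactly when $q\ge h_{\mathcal D}$ or the algorithm returns a pattern. □

## 5. Common Patterns of Small Subsets

For a nonempty finite set $\mathcal D$ of trees, let $\rho(\mathcal D)$ be the least $q$ such that some pattern in $\mathcal P_q$ matches all trees of $\mathcal D$. The following theorem shows that the threshold $q^2$ is also exact in a purely combinatorial sense.

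**Theorem 4**

1. If $\mathcal D\cap\mathcal D'\ne\emptyset$, then $\rho(\mathcal D\cup\mathcal D')\le\rho(\mathcal D)\rho(\mathcal D')$. Hence $\log\rho(\{T,T'\})$ is a pseudometric on trees.
2. If some $T\in\mathcal D$ satisfies $\rho(\{T,T'\})\le q$ for all $T'\in\mathcal D$, then $\rho(\mathcal D)\le q^2$.
3. For all $q,k\ge2$ there is a set $\mathcal D$ with $\rho(\mathcal D)=q^2$ in which every $k$ trees are matched by a common pattern in $\mathcal F_q$.

**Proof.** (1) Put $q=\rho(\mathcal D)$ and $q'=\rho(\mathcal D')$, and let $t$ and $t'$ be patterns attaining these values. They match a common tree. Lemmas 6(1) and 7 give a shape $K$ with $K\preceq_{q'}t^\circ$ and $K\preceq_q(t')^\circ$. By Lemma 6(2), both $t$ and $t'$ are instances of $K[qq']$. Applying the inequality to two pairs that share a tree gives the triangle inequality. Also $\rho(\{T\})=1$, as is seen by turning every edge of $T$ into a $(1,1)$-variable.

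(2) By Theorem 2, $\mathrm{env}_q(T)$ matches every tree of $\mathcal D$.

(3) Use Lemma 2 with $Q=q^2-1$ and $h=q^2+1$. Let $G$ be the complete graph on $Qk+2$ vertices, and put $\mathcal D=\{T_v\mid v\in V\}$. By Lemma 4(1), every $k$ trees have a common pattern in $\mathcal F_q$. By Lemma 4(2), $\rho(\mathcal D)>Q$. Statement (2) now gives $\rho(\mathcal D)=q^2$. □

## 6. Conclusions

We have determined which height bounds can be guaranteed in polynomial time, unless P = NP, when trees of height at most $h$ have a frequent $q$-bounded pattern with $q<h$. With variable-chains the best guarantee is $\min\{q^2,h-1\}$, and a maximally frequent pattern attains it. In the variable-chain free model of Ref. [12], the best guarantee is the trivial bound $h$.

Two questions remain open. The first is to find the thresholds when every variable must also have trunk length at least a given $p\ge2$, as in the classes $\mathcal{OTTP}^{h(p,q)}$ of Ref. [12]. The second is whether an analogue of Theorem 2 holds for the generalized bindings of Ref. [8].
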